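\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\PX}{\mathcal P_X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Sharp Lower Bounds for the Equilibrium Loss of t-SNE with Generalized Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
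\maketitle

\begin{abstract}
We determine how much the generalized kernels of Gu and Auffinger \cite{GA} can lower the large-sample loss of t-SNE. For uniform data in a $d$-dimensional ball and perplexity $n\rho$, the least loss over all input and output kernels is $\min\{\log(1/\rho),\frac d2\log d\}+O(d)$. For $d^{-d/2}\le\rho\le1/2$, the best improvement over sending all the data to one point is of order $\rho^{-2/d}-1$. The usual Gaussian and Cauchy kernels attain both bounds. As $\rho\to0$, the lower bound extends to general continuous densities.
\end{abstract}

\tableofcontents

\section{Admissible Kernels}\label{sec:kernels}
The t-SNE method of van der Maaten and Hinton \cite{vdMH} represents data from $\R^d$ by points of $\R^s$, usually with $s=2$. An input kernel defines a probability on pairs of data points, an output kernel defines one on pairs of images, and the loss is the relative entropy between the two. Gu and Auffinger \cite{GA} identified the large-sample limit of the minimal loss for a wide class of both kernels. Here we ask how much can be gained from that freedom, so we minimize their limit over the kernels as well as over the embedding.

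Fix $s\ge2$. The input kernel is $\exp(-w(\sigma|x-x'|^\theta))$, where $\sigma>0$ is a bandwidth parameter, and the output kernel is $k(|y-y'|)$. We call the pair \emph{admissible} if it satisfies the next two conditions.

\begin{condition}\label{cond:in}
We have $\theta>0$, $w\in C^2([0,\infty))$, $w(0)=0$, and
\begin{enumerate}[label=(\arabic*),nosep]
\item $w'>0$ and $w(u)\to\infty$ as $u\to\infty$;
\item $u\mapsto uw'(u)$ is nondecreasing;
\item $\int_0^\infty r^{d-1}w(r^\theta)e^{-w(r^\theta)}\dd r<\infty$.
\end{enumerate}
\end{condition}

\begin{condition}\label{cond:out}
The function $k:[0,\infty)\to(0,1]$ is continuous and nonincreasing, with $k(0)=1$ and $k(\infty)=0$.
\end{condition}

The first is Condition 1 of \cite{GA}, and the second is weaker than their Condition 2. The \emph{standard pair} is $w(u)=u$, $\theta=2$, $k(r)=(1+r^2)^{-1}$.

\subsection*{Setup and notation}
Let $\mu_X$ be a probability measure with compact support $K\subset\R^d$ and density $f\in C(K)$, and suppose $\mu_X(\partial K)=0$. Given $\rho\in(0,1)$, put
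\[
L=\log(1/\rho),\qquad h=\rho^{1/d},\qquad \tau=2L/d .
\]
The conditional input density and its bandwidth are defined by
\begin{equation}\label{eq:calibration}
p'(x,x')=\frac{e^{-w(\sigma(x)|x-x'|^\theta)}}{\int e^{-w(\sigma(x)|x-u|^\theta)}\dd\mu_X(u)},
\qquad \int p'(x,x')\log p'(x,x')\dd\mu_X(x')=L .
\end{equation}
By \cite[Proposition 1]{GA}, there is exactly one solution $\sigma(x)$ at each interior point of $K$ where $f>0$, hence almost everywhere. Let $p(x,x')=\frac12(p'(x,x')+p'(x',x))$.

An embedding is an element of $\PX$, the set of laws on $K\times\R^s$ with first marginal $\mu_X$. For $\mu\in\PX$, with second marginal $\mu_Y$, set
\[
Z_\mu=\iint k(|y-y'|)\dd\mu_Y\dd\mu_Y,\qquad q(y,y')=\frac{k(|y-y'|)}{Z_\mu},\qquad
I_\rho(\mu)=\iint p\log\frac pq\dd\mu\dd\mu .
\]
We compare the optimal loss with the loss of a constant embedding:
\[
m_\rho=\inf_{\mu\in\PX}I_\rho(\mu),\qquad A_p=I_\rho(\mu_X\times\delta_0)=\iint p\log p\dd\mu_X\dd\mu_X .
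\]
Under Conditions 1--4 of \cite{GA}, their Theorem 1 says that the infimum of the loss for $n$ independent samples, with perplexity $n\rho$, converges almost surely to $m_\rho$. This includes the standard pair when $s=2$. Our results concern $m_\rho$, and their proofs do not use that theorem.

Throughout, $C$, $c$ and $d_0$ are positive constants that depend only on $s$, and we assume $d\ge d_0$. In particular, the constants do not depend on the kernels. We write $\log_+=\max\{\log,0\}$.

\section{Main Results}\label{sec:main}
Whatever the kernels, the constant embedding has loss between $\log(1/\rho)-\log2$ and $\log(1/\rho)$. Our first result says that this is optimal up to $O(d)$ until $\rho$ reaches $d^{-d/2}$. After that, the optimal loss stays at $\frac d2\log d+O(d)$.

\begin{theorem}\label{thm:loss}
Let $\mu_X$ be uniform on the unit ball of $\R^d$, let $\rho\in(0,1)$, and put
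\begin{equation}\label{eq:Lambda}
\Lambda=\min\Bigl\{\log\frac1\rho,\ \frac d2\log d\Bigr\}.
\end{equation}
Every admissible pair satisfies $m_\rho\ge\Lambda-Cd$. The standard pair satisfies $m_\rho\le\Lambda+Cd$.
\end{theorem}

For $\rho\ge d^{-d/2}$, the whole benefit of embedding the data lies within the error term of Theorem~\ref{thm:loss}. The second result finds it up to a constant factor.

\begin{theorem}\label{thm:gain}
Let $\mu_X$ be uniform on the unit ball of $\R^d$, and let $d^{-d/2}\le\rho\le1/2$. Every admissible pair satisfies
\[
A_p-m_\rho\le C\bigl(\rho^{-2/d}-1\bigr).
\]
The standard pair satisfies $A_p-m_\rho\ge c(\rho^{-2/d}-1)$.
\end{theorem}

For small $\rho$ the obstruction is local, and it applies to general densities.

\begin{theorem}\label{thm:general}
Let $\mu_X$ be any input law as in Section~\ref{sec:kernels}, and fix an input kernel satisfying Condition~\ref{cond:in}. Then
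\[
\liminf_{\rho\to0}\ \inf_k\ m_\rho\ge\frac d2\log d-Cd,
\]
where $k$ ranges over the kernels of Condition~\ref{cond:out}. The constant $C$ does not depend on $\mu_X$.
\end{theorem}

\begin{remark}
In Theorems~\ref{thm:loss} and \ref{thm:gain}, both kernels may be tuned to $d$ and $\rho$, and the embedding may be discontinuous or randomized. For fixed $\rho\le1/2$, no such choice removes more than a fraction $O(1/d)$ of the loss of the constant embedding. If $\log(1/\rho)\sim a\cdot\frac d2\log d$ with $a>0$, the least value of $m_\rho/A_p$ tends to $\min\{1,1/a\}$ as $d\to\infty$. We do not determine the coefficient of $d$ in Theorem~\ref{thm:loss} or the dependence of the constants on $s$.
\end{remark}

\begin{remark}
Condition~\ref{cond:in}(2) is used in \cite{GA} to make the bandwidth unique. It also limits the attainable loss: Appendix~\ref{app} shows that without it the loss can be arbitrarily close to zero.
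\end{remark}

We now turn to earlier work. The variational problem comes from Auffinger and Fletcher \cite{AF} for the standard pair and from \cite{GA} in general; neither paper finds the size of its value. Other output kernels were studied for clustered data by Shaham and Steinerberger \cite{SS}, and experimentally by Kobak et al.\ \cite{Kobak}.

The closest results on the loss are those of Li and Mossel \cite{LM}, who use the standard pair with a fixed bandwidth. They give a configuration whose loss is at least a positive constant. They also show that minimizers collapse on a high-dimensional sphere, in a regime where the input probabilities are nearly uniform and the loss tends to zero. Calder, Huang, Murray and Pickarski \cite{CHMP} show that cutting the data into fine pieces prevents a rescaled continuum energy from having a minimizer when $d>s$. Obstructions for other criteria were found by Lui, Ding, Huang and McCann \cite{Lui}, for the precision of continuous maps, and by Snoeck, Bergam and Verma \cite{SBV}, for preserving all neighborhoods of a graph. We know of no earlier determination of how the optimal loss depends on dimension and perplexity, even for the standard pair.

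Several of our tools are borrowed. Noise stability gives lower bounds for locality-sensitive hashing in \cite{MNP,OWZ}, and the splitting of a spherical average into low and high degrees follows Klartag and Regev \cite{KR}. The constructions use the ball partitions of Charikar et al.\ \cite{CCGGP} and the Gaussian cap partitions of \cite{KMS,AINR}. The factor $\sqrt d$ behind the threshold is the one that appears for the foams of \cite{KORW}.

\subsection{Outline of the paper}
Section~\ref{sec:distance} locates the distance from a point to its neighbors, uniformly over input kernels. Section~\ref{sec:proofs} replaces the output kernel by a rank, bounds the rank using spherical harmonics, and constructs matching embeddings. Section~\ref{sec:examples} lists kernels covered by the results.

\section{The Distance to a Neighbor}\label{sec:distance}
Fix an admissible pair and $\mu\in\PX$. Let $\QQ=\mu\times\mu$ and $\dd\PP=p'\dd\QQ$, regarded as laws of $((X,Y),(X',Y'))$. Expectation under $\PP$ is denoted by $\E$. The point $X$ has law $\mu_X$ under both. Since $p$ and $q$ are symmetric, $I_\rho(\mu)=\E\log(p/q)$. Convexity of $u\log u$ and the bound $p\ge p'/2$ give
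\begin{equation}\label{eq:gain}
I_\rho(\mu)=A_p-G(\mu),\qquad G(\mu):=\E\log q,\qquad L-\log2\le A_p\le L .
\end{equation}
We call $G$ the \emph{gain}. We also use a truncated loss. Because $\E\log_+(q/p')\le\E(q/p')=1$,
\begin{equation}\label{eq:truncated}
I_\rho(\mu)\ge J(\mu)-2,\qquad J(\mu):=\E\min\{\log_+(p'/q),\Lambda\},
\end{equation}
with $\Lambda$ as in \eqref{eq:Lambda}.

From here until the proof of Theorem~\ref{thm:general}, $\mu_X$ is uniform on the unit ball. Write
\[
X=t\xi,\quad X'=t'\xi',\quad |\xi|=|\xi'|=1,\quad z=\xi\cdot\xi',\quad D=|X-X'|,
\]
\[
\delta=\sqrt{1-t^2},\qquad r_0=\max\{\delta,d^{-1/2}\},\qquad S=-\log\mu_X(B(X,D)).
\]
A subscript $t$ denotes conditioning on $t$. We have $\PP(\delta^2>u)\le e^{-du/2}$, and so $\E r_0^2\le3/d$. By uniqueness $\sigma$ is radial, so $p'$ is a function of $(t,D)$.

\begin{lemma}\label{lem:entropy}
We have $\log p'\le S$ and $d\log(1/D)\le S\le d\log(2/D)$. Moreover,
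\begin{equation}\label{eq:meanS}
L\le\E_tS\le L+\log(L+2)+2,
\end{equation}
and every event $\cE$ satisfies
\begin{equation}\label{eq:discard}
\E[\log q;\cE]\le\E[S;\cE]+\PP(\cE)\log(1/\PP(\cE)).
\end{equation}
\end{lemma}
\begin{proof}
The first bound holds because $p'(x,\cdot)$ decreases with the distance to $x$ and has integral one. The ball $B(X,D)$ contains the image of the unit ball under the homothety with center $X$ and ratio $D/2$. Hence $(D/2)^d\le e^{-S}\le D^d$.

The relative entropy of $\PP_t$ with respect to $\QQ_t$ is $L$. This gives $L\le\E_tS$, as well as the entropy inequality
\begin{equation}\label{eq:DV}
\E_tF\le L+\log\E_{\QQ_t}e^F .
\end{equation}
Under $\QQ_t$, the variable $S$ is exponential with mean one. Taking $F=\frac{L+1}{L+2}S$ completes \eqref{eq:meanS}. For \eqref{eq:discard}, apply Jensen's inequality to $\log(q/p')$ conditionally on $\cE$.
\end{proof}

Introduce
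\begin{equation}\label{eq:coordinates}
\Omega=\frac{(X-X')\cdot\xi}{D},\qquad \zeta=\frac{D^2-\delta^2}{2tD},\qquad T=d(1-t'^2)=2tDd\,(\Omega-\zeta).
\end{equation}
A coordinate of a uniform point on $\mathbb S^{d-1}$ has density proportional to $e^{-U}$, where $U(v)=-\frac{d-3}2\log(1-v^2)$ on $(-1,1)$ and $U=\infty$ elsewhere. Let $\Psi(v)$ be the probability that this coordinate exceeds $v$.

Given $(X,D)$, the point $X'$ is uniform on the part of the sphere $\partial B(X,D)$ inside the unit ball. This part is a fraction $\Psi(\zeta)$ of that sphere, and $\Omega$ has conditional density proportional to $e^{-U}\one_{[\zeta,\infty)}$.

\begin{lemma}\label{lem:scale}
Put $h_*=\max\{h,d^{-1/2}\}$. There is a constant $c_0\in(0,1)$ for which the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $\E_t\log_+(D/h_*)\le C+\log_+(\delta/h_*)$.
\item If $h\ge d^{-1/2}$, then $\E_t\log_+(h/D)\le C+\log_+(\delta/h)$.
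\item If $r_0\le c_0h$, there is $r=r(t)\in[6c_0h,2]$ such that
\[
\PP_t\bigl(|\log(D/r)|\ge v\bigr)\le4\exp\bigl(-cdh^2\min\{v,v^2\}\bigr)\qquad(v\ge0).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that $\Phi=-\log\Psi$ is strongly convex on $[0,1)$. For $a$ in this interval and $v\ge0$, let $g(v)=e^{U(a)-U(a+v)}\in[0,1]$. Then $\Phi'(a)=1/\int g$. Since $U''\ge d-3$ and $\int vg\ge\frac12(\int g)^2$,
\[
\Phi''(a)=\Phi'(a)^2\int_0^{1-a}\bigl(U'(a+v)-U'(a)\bigr)g(v)\dd v\ge\frac{d-3}2 .
\]

Regard $\zeta=(e^u-\delta^2e^{-u})/(2t)$ as a function of $u=\log D$, and set
\[
H(u)=w(\sigma e^{\theta u})-d\,u+\Phi(\zeta_+),
\]
with $H=\infty$ when $\zeta\ge1$. Since $1\le\Psi(\zeta)/\Psi(\zeta_+)\le2$, the density of $u$ under $\PP_t$ is at most $2e^{-H}/\int e^{-H}$. The first term of $H$ is convex by Condition~\ref{cond:in}(2). Also $\zeta''=\zeta$ and $\zeta'\ge e^u/2$. Thus $H$ is convex, and $H''\ge cde^{2u}$ where $e^u>\delta$.

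Let $\log r$ minimize $H$, and put $\bar r=\max\{r,r_0\}$. By convexity,
\[
\int_{a+v}^\infty e^{-H}\le e^{H(a)-H(a+v)}\int_a^\infty e^{-H}\qquad(v\ge0),
\]
and similarly for the left tail. Therefore
\begin{align}
\PP_t(D\ge\bar re^v)&\le2\exp(-cd\bar r^2v^2),\label{eq:uppertail}\\
\PP_t(D\le re^{-v})&\le2\exp(-cdr^2\min\{v,v^2\})\qquad\text{if }r\ge er_0.\label{eq:lowertail}
\end{align}
If $r\ge er_0$, then \eqref{eq:lowertail} and Lemma~\ref{lem:entropy} give $L\le d\log(2/r)+Cd$, that is, $r\le Ch$. So $\bar r\le C\max\{h_*,\delta\}$ in all cases. By \eqref{eq:uppertail} we have $\E_t\log_+(D/\bar r)\le C$, which proves (a).

Suppose $h\ge d^{-1/2}$. Then $\log(L+2)\le Cd$, and Lemma~\ref{lem:entropy} gives $\E_t\log(h/D)\le C$. Adding (a) proves (b). Adding instead the bound $\E_t\log(D/\bar r)\le C$ shows that $\bar r\ge6c_0h$ for some constant $c_0\in(0,1)$.

Finally, $r_0\le c_0h$ implies $h\ge d^{-1/2}$, and hence $r=\bar r\ge6r_0$. Part (c) now follows from \eqref{eq:uppertail} and \eqref{eq:lowertail}.
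\end{proof}

We also need the law of the neighbor's radius. Under $\QQ_t$, the variable $T$ has a law $\lambda$ with density $\frac12(1-T/d)^{d/2-1}\le e^{-T/4}$ on $(0,d)$. Let $\varphi$ be the density, with respect to $\lambda$, of the conditional law of $T$ given $(t,D)$. Define the event
\[
\cR=\{t\ge0.9,\ D\le3/2,\ |\Omega|\le\zeta_++1/20\}.
\]

\begin{lemma}\label{lem:radius}
Suppose $t\ge0.9$ and $D\le3/2$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\PP(\cR^c\mid t,D)\le Ce^{-cd}$. On $\cR$ we have $1-z^2\ge D^2/6$ and $\varphi\le C2^d/D$.
\item If $D\ge2r_0$, then $\PP(T>v\mid t,D)\le Ce^{-cv}$, and $\varphi\le Ce^T$ on $\cR$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\zeta\le D/(2t)\le5/6$. The probability bound in (a) follows from $U''\ge d-3$. On $\cR$ we have $|\Omega|\le0.9$, so $1-z^2=D^2(1-\Omega^2)/t'^2\ge D^2/6$.

Also $t'\ge1/2$ on $\cR$. This follows from \eqref{eq:coordinates} when $\zeta\ge0$, and from $t'^2\ge t^2-2tD\Omega$ when $\zeta<0$. Hence the density of $\lambda$ is at least $\max\{2^{-d},\frac12e^{-T}\}$ on $\cR$. The conditional density of $\Omega$ is largest at $\zeta_+$. It is at most $Cd$, since $U'\le Cd$ on $[0,0.9]$. The conditional Lebesgue density of $T$ is thus at most $C/D$, which proves (a).

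If $D\ge2r_0$, then $\zeta\ge3D/8$ and $1/(dD)\le\min\{D/4,d^{-1/2}\}$. So $U'\ge cdD$ on $[\zeta,1)$, and $U'\le CdD$ on $[\zeta,\zeta+1/(dD)]$. The density of $\Omega-\zeta$ at $v$ is therefore at most $CdDe^{-cdDv}$, and that of $T$ is at most $Ce^{-cT}$. This gives (b).
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}

\subsection{Removing the output kernel}
For $r\ge0$, define
\[
Z_t(r)=\QQ_t\bigl(|Y-Y'|\le2\sqrt s\,r\bigr),\qquad N=\bigl\lfloor-\log Z_t(|Y-Y'|)\bigr\rfloor,\qquad M=\lfloor S\rfloor .
\]
The integers $M$ and $N$ are logarithmic ranks: they measure how unusually close the pair is in the input and in the output. Both are almost surely finite, and their definitions do not involve the kernels.

\begin{lemma}\label{lem:rank}
We have $\E(\log q-N)_+\le C$ and
\[
J(\mu)\ge\Lambda-\E\min\{\Lambda,\,2(N-M+\Lambda)_+\}-C .
\]
\end{lemma}
\begin{proof}
Tile $\R^s$ by cubes $\Gamma$ of diameter $r$. Each is within distance $2\sqrt s\,r$ of at most $C$ others. Using $2ab\le a^2+b^2$, we get
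\[
\QQ(|Y-Y'|\le2\sqrt s\,r)\le C\sum_\Gamma\mu_Y(\Gamma)^2\le C\,\QQ(|Y-Y'|\le r).
\]
By the layer-cake formula, $\tilde q=k(|Y-Y'|/(2\sqrt s))/Z_\mu$ satisfies $\E_\QQ\tilde q\le C$. For integers $n\ge0$, put
\[
\varpi_t(n)=e^{-n}\sup\{v:\QQ_t(\tilde q\ge v)>e^{-n-1}\}.
\]
Since $k$ is nonincreasing, $\QQ_t(\tilde q\ge k(r)/Z_\mu)\ge Z_t(r)$. Hence $q\le e^N\varpi_t(N)$. Furthermore,
\[
\sum_n\varpi_t(n)=\int_0^\infty\sum_ne^{-n}\one\{\QQ_t(\tilde q\ge v)>e^{-n-1}\}\dd v\le5\,\E_{\QQ_t}\tilde q .
\]
So $\E\sum_n\varpi_t(n)\le C$, and the first assertion follows.

Let $\pi_t(j)=\PP_t(M=j)$, and set
\[
W_1=\frac{\varpi_t(N)e^{-|M-N-\Lambda|}}{\pi_t(M)},\qquad W_2=\frac{e^M\pi_t(M)}{p'} .
\]
Summing over the values of $(M,N)$ gives $\E W_1\le C$. Since $\QQ_t(M=j)\le e^{-j}$, we have $\E W_2\le1$. Finally,
\[
\log\frac{p'}q\ge M-N-|M-N-\Lambda|-\log(W_1W_2)=\Lambda-2(N-M+\Lambda)_+-\log(W_1W_2).
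\]
Truncate both sides to $[0,\Lambda]$ and use $\E\log_+(W_1W_2)\le C$.
\end{proof}

\subsection{Bounds for the output rank}
Norms on $\mathbb S^{d-1}$ refer to the uniform probability, and $b'$ is the exponent conjugate to $b$. Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$. Beckner \cite{Beckner} proved that $\norm F_b\le(b-1)^{j/2}\norm F_2$ for such harmonics and $b\ge2$. By the addition formula, $\norm{\Pi_j}_{1\to\infty}$ is the rank of $\Pi_j$. Hence
\begin{equation}\label{eq:projections}
\norm{\Pi_j}_{b'\to b}\le(b-1)^j,\qquad
\sum_{j\le\ell}\norm{\Pi_j}_{1\to\infty}\le2\binom{\ell+d-1}{d-1}\le C^d(1+\ell/d)^{d-1}.
\end{equation}
Let $\cT_zF(\xi)$ be the average of $F$ over $\{\xi':\xi\cdot\xi'=z\}$. The formulas of Funk--Hecke and Laplace \cite{AH} state that
\begin{equation}\label{eq:laplace}
\cT_z=\sum_{j\ge0}\gamma_j(z)\Pi_j,\qquad\gamma_j(z)=\E_\omega\bigl(z+i\sqrt{1-z^2}\,\omega\bigr)^j,
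\end{equation}
where $\omega$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. The density of $\omega$ vanishes at $\pm1$ and has total variation at most $C\sqrt d$. Taking absolute values in \eqref{eq:laplace}, or integrating by parts once, gives
\begin{equation}\label{eq:multipliers}
|\gamma_j(z)|\le\E_\omega\bigl(1-(1-z^2)(1-\omega^2)\bigr)^{j/2},\qquad
|\gamma_j(z)|\le\frac{C\sqrt d}{(j+1)\sqrt{1-z^2}} .
\end{equation}

\begin{proposition}\label{prop:rank}
Let $n(D)=d\log_+\bigl(1/(D\sqrt d)\bigr)$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\E[(N-n(D))_+;\cR\mid t,D]\le Cd$.
\item If $D\ge2r_0$, then $\E[N;\cR\mid t,D]\le C/D^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $t\ge0.9$ and $D\le3/2$. Given $r>0$, tile $\R^s$ by half-open cubes $\Gamma$ of side $r$. Let $\Gamma^*$ be the union of $\Gamma$ and its $3^s-1$ neighbors, and define
\[
a_\Gamma(\xi)=\mu(Y\in\Gamma\mid X=t\xi),\qquad a'_\Gamma(\xi')=\mu(Y\in\Gamma^*\mid X=t'\xi').
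\]
These functions take values in $[0,1]$, with $\sum_\Gamma a_\Gamma=1$ and $\sum_\Gamma a'_\Gamma=3^s$. Put $u(T)=\sum_\Gamma\norm{a_\Gamma}_1\norm{a'_\Gamma}_1$. A point of $\Gamma$ and a point of $\Gamma^*$ are at most $2\sqrt s\,r$ apart, so
\begin{equation}\label{eq:meanu}
\int u\dd\lambda\le Z_t(r).
\end{equation}

The law of $(X,X')$ under $\PP$ is invariant under simultaneous rotations. We claim that, for every integer $\ell\ge0$,
\begin{align}
\PP(|Y-Y'|\le r\mid t,t',z)&\le\sum_\Gamma\langle a_\Gamma,\cT_za'_\Gamma\rangle\notag\\
&\le\min\bigl\{C^d(1+\ell/d)^{d-1}u,\ C3^\ell\sqrt u\bigr\}+C\sup_{j>\ell}|\gamma_j(z)|.\label{eq:split}
\end{align}
The last term bounds the degrees above $\ell$, because $\sum_\Gamma\norm{a_\Gamma}_2\norm{a'_\Gamma}_2\le3^{s/2}$. For the other degrees we use $|\gamma_j|\le1$ and \eqref{eq:projections}. The $L^1\to L^\infty$ bound gives the first entry of the minimum. The bound with $b=4$ gives the second, since Cauchy--Schwarz yields
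\[
\sum_\Gamma\norm{a_\Gamma}_{4/3}\norm{a'_\Gamma}_{4/3}\le\sum_\Gamma\bigl(\norm{a_\Gamma}_1\norm{a'_\Gamma}_1\bigr)^{3/4}\le3^{s/4}\sqrt u .
\]

The event $\cR$ is determined by $(t,t',z)$. Averaging \eqref{eq:split} over $T$, with \eqref{eq:meanu}, \eqref{eq:multipliers} and Lemma~\ref{lem:radius}(a), gives
\[
\PP(|Y-Y'|\le r,\ \cR\mid t,D)\le C^d(1+\ell/d)^{d-1}\frac{Z_t(r)}D+\frac{C\sqrt d}{(\ell+1)D}.
\]
This extends to $r=0$ by right continuity. Taking the supremum over those $r$ with $Z_t(r)\le e^{-n}$ bounds $\PP(N\ge n,\cR\mid t,D)$ by the same expression, with $e^{-n}$ in place of $Z_t(r)$. Choose $\ell=\lfloor e^v\sqrt d/D\rfloor$ with $v\ge0$. Then $1+\ell/d\le2e^{v+n(D)/d}$ and $1/D\le\sqrt d\,e^{n(D)/d}$, so
\[
\PP(N\ge n,\ \cR\mid t,D)\le e^{C_1d+vd+n(D)-n}+Ce^{-v}
\]
for a constant $C_1$. For $n\ge n(D)+C_1d$, take $v=(n-n(D)-C_1d)/(2d)$. Summing over $n$ proves (a).

For (b), first discard the event $\{T>n/2\}$. Lemma~\ref{lem:radius}(b) bounds its probability and gives $\varphi\le Ce^{n/2}$ on the rest of $\cR$. The second entry of the minimum, Jensen's inequality and \eqref{eq:meanu} now give
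\[
\PP(N\ge n,\ \cR\mid t,D)\le Ce^{-cn}+C3^\ell e^{-n/4}+C\,\E_\omega\bigl(1-D^2(1-\omega^2)/6\bigr)^{\ell/2}.
\]
Take $\ell=\lfloor n/8\rfloor$ and sum over $n$. The first two series are bounded. The third is at most $CD^{-2}\E_\omega(1-\omega^2)^{-1}\le CD^{-2}$.
\end{proof}

\subsection{Lower bounds for the loss}

\begin{proposition}\label{prop:loss}
For every $\rho\in(0,1)$, we have $J(\mu)\ge\Lambda-Cd$.
\end{proposition}
\begin{proof}
We have $\Lambda=d\log(1/h_*)$ and $M\ge d\log(1/D)-1$. Therefore
\[
N-M+\Lambda\le N-n(D)+1+d\log\frac{\max\{D,d^{-1/2}\}}{h_*}\le(N-n(D))_++1+d\log_+\frac D{h_*}.
\]
We use this on $\cR$ to bound the minimum in Lemma~\ref{lem:rank}. On $\{D>3/2\}$ the minimum is at most $\Lambda\le d\log_+(D/h_*)$. The remaining event has probability at most $Ce^{-cd}$, and $\Lambda\le d\log d$. By Proposition~\ref{prop:rank}(a) and Lemma~\ref{lem:scale}(a), the expectation of the minimum is at most
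\[
Cd+2d\,\E\log_+(\delta\sqrt d)\le Cd.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:middle}
If $h\ge d^{-1/2}$, then $G(\mu)\le C/h^2$.
\end{proposition}
\begin{proof}
When $D>3/2$, the ball $B(X,D)$ contains half of the unit ball, so $S\le\log2$. Since $S$ is a function of $(t,D)$, Lemma~\ref{lem:radius}(a) and \eqref{eq:meanS} give
\[
\E[S;\cR^c]\le\log2+C(L+1)e^{-cd}\le C.
\]
By \eqref{eq:discard} and Lemma~\ref{lem:rank}, it remains to prove $\E[N;\cR]\le C/h^2$. We distinguish three cases and use $n(D)\le d\log_+(h/D)$.

On $\{r_0\le c_0h,\ D\ge2c_0h\}$, Proposition~\ref{prop:rank}(b) gives the required bound.

By Proposition~\ref{prop:rank}(a) and Lemma~\ref{lem:scale}(b), the event $\{r_0>c_0h\}$ contributes at most
\[
d\,\E[C+\log_+(\delta/h);\,r_0>c_0h]\le Cd\,\E r_0^2/h^2\le C/h^2 .
\]

On $\{r_0\le c_0h,\ D<2c_0h\}$, the radius $r$ of Lemma~\ref{lem:scale}(c) satisfies $\log(r/D)>1$ and $\log_+(h/D)\le C+\log(r/D)$. That lemma and Proposition~\ref{prop:rank}(a) bound the contribution by $Cde^{-cdh^2}\le C/h^2$.
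\end{proof}

\subsection{The gain at large perplexity}
When $\tau$ is small, Proposition~\ref{prop:middle} gives only $G\le C$, and we need $G\le C\tau$. In this subsection $\rho\le1/2$, so that $\tau\ge1/d$.

\begin{lemma}\label{lem:operator}
Let $b>2$ depend only on $s$. There are $\epsilon,\tau_0>0$, depending only on $s$, with the following property. If $\tau\le\tau_0$ and
\[
\cH=\{\delta^2\le\epsilon,\ |D^2-2|\le5\epsilon,\ T\le\epsilon d\},\qquad
\cK F(x)=\E[F(X')\one_\cH\mid X=x]-\int F\dd\mu_X,
\]
then $\E[\log q;\cH^c]\le Ce^{-cd}$ and $\norm{\cK F}_{L^b(\mu_X)}\le C\sqrt\tau\,\norm F_{L^{b'}(\mu_X)}$.
\end{lemma}
\begin{proof}
We choose $\epsilon$ small, then $\tau_0\le1$ small, and then $d_0$ large. Constants written $C_0$ do not depend on $\epsilon$.

\emph{The exceptional event.} Under $\QQ_t$, both $e^{d(X\cdot X')^2/4}$ and $e^{T/8}$ have bounded mean. Since $D^2-2=-\delta^2-T/d-2X\cdot X'$, inequality \eqref{eq:DV} gives
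\begin{equation}\label{eq:meanD}
\E_t|D^2-2|\le\delta^2+C_0\sqrt\tau .
\end{equation}
Suppose $\delta^2\le\epsilon$. For small $\tau_0$, Markov's inequality gives $\PP_t(|D^2-2|\le4\epsilon)\ge1/2$. Since $h\ge1/2$, Lemma~\ref{lem:scale}(c) applies when $\epsilon$ is small. Together these give $\PP_t(|D^2-2|>5\epsilon)\le Ce^{-cd}$. That lemma also gives $\E_tS^2\le Cd^2$.

By Lemma~\ref{lem:radius}(b) we then have $\PP_t(\cH^c)\le Ce^{-cd}$, so $\E_t[S;\cH^c]\le Ce^{-cd}$ by Cauchy--Schwarz. The event $\{\delta^2>\epsilon\}$ has probability at most $e^{-\epsilon d/2}$, and $\E_tS\le Cd$ for all $t$. The first assertion follows from \eqref{eq:discard}.

\emph{The radial density.} Let $\beta=|D^2-2|+\delta^2+1/d$, and suppose that $(t,D)$ satisfies the first two constraints of $\cH$. For $0\le T\le\epsilon d$,
\[
\frac{\mathrm d}{\mathrm dT}\log\varphi=\frac{d-2}{2d\,t'^2}-\frac{(d-3)\Omega}{2tDd\,(1-\Omega^2)} .
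\]
At $t=t'=1$ and $D^2=2$ we have $\Omega=1/\sqrt2$, and both fractions equal $1/2+O(1/d)$. The derivative is therefore at most $C_0(\beta+T/d)$ in absolute value. Hence
\[
|\varphi(T)/\varphi(0)-1|\le C_0(\beta T+T^2/d)\,e^{C_0\epsilon T}.
\]
The density of $\lambda$ is at most $e^{-T/4}$, so for small $\epsilon$ the right side has $L^{4b}(\lambda)$ norm at most $C\beta$.

The event $\{T>\epsilon d\}$ has probability at most $Ce^{-cd}$ under both $\lambda$ and $\varphi\lambda$, and $\varphi(0)\le C$ by Lemma~\ref{lem:radius}(b). Integrating the last display therefore shows $|\varphi(0)-1|\le C\beta$. Thus $\norm{\varphi\one_\cH-1}_{L^{4b}(\lambda)}\le C\beta$. On $\cH$ we also have
\[
|z|=\frac{|t^2+t'^2-D^2|}{2tt'}\le C_0(\beta+T/d),
\]
and in particular $|z|\le C_0\epsilon$. H\"older's inequality gives
\begin{equation}\label{eq:radial}
\norm{\varphi\one_\cH-1}_{L^{2b}(\lambda)}+\norm{\varphi\one_\cH(|z|+d^{-1/2})}_{L^{2b}(\lambda)}\le C(\beta+d^{-1/2}).
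\end{equation}
For all other $(t,D)$ the left side equals $1$ and $\beta\ge\epsilon$, so \eqref{eq:radial} still holds.

\emph{The angular part.} We have
\[
\cK F(t\xi)=\E_t\int\varphi\one_\cH\,\cT_z[F(t'\,\cdot)](\xi)\dd\lambda-\int F\dd\mu_X,
\]
where $\E_t$ averages over $D$. Put $\ell=\lfloor\epsilon_1d\rfloor$, with $\epsilon_1$ chosen below. Write $\cK=\cK_1+\cK_2$, where $\cK_2$ consists of the terms of \eqref{eq:laplace} with $j>\ell$.

The $L^j$ norm of $\omega$ is at most $C_0\sqrt{j/d}$, and the base of the power in \eqref{eq:laplace} has modulus at most one. So
\[
|\gamma_j(z)|\le\bigl(|z|+C_0\sqrt{i/d}\bigr)^i\qquad(1\le i\le j).
\]
Choose $\epsilon_1$, independently of $\epsilon$, with $C_0\sqrt{\epsilon_1}\le1/(8b)$. Take $\epsilon$ small enough that $|z|\le1/(8b)$ on $\cH$. By \eqref{eq:projections}, on $\cH$,
\[
\sum_{j=1}^\ell|\gamma_j(z)|\,\norm{\Pi_j}_{(2b)'\to2b}\le C(|z|+d^{-1/2}),\qquad\sup_{j>\ell}|\gamma_j(z)|\le2^{-\ell}.
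\]
Apply Minkowski's inequality, and then H\"older's inequality in $T$. The first term of \eqref{eq:radial} controls degree zero, and the second controls degrees $1$ to $\ell$. With \eqref{eq:meanD}, this gives
\[
\norm{\cK_1F(t\,\cdot)}_{2b}\le C(\delta^2+\sqrt\tau)\norm F_{L^{(2b)'}(\mu_X)} .
\]
Integrating in $t$ yields $\norm{\cK_1}_{(2b)'\to2b}\le C\sqrt\tau$. In the same way, $\norm{\cK_2}_{2\to2}\le C2^{-\ell}$.

On $\cH$, the ball $B(X,D)$ contains half of the centered ball of radius $\sqrt{1-5\epsilon}$. Hence $p'\le e^S\le2e^{5\epsilon d}$ there, and
\[
\norm{\cK_2}_{(2b)'\to2b}\le\norm\cK_{1\to\infty}+\norm{\cK_1}_{(2b)'\to2b}\le Ce^{5\epsilon d}.
\]
The Riesz--Thorin theorem gives $\norm{\cK_2}_{b'\to b}\le C2^{-\ell/(b-1)}e^{5\epsilon d}$. If $\epsilon$ is small compared with $\epsilon_1/b$, this is at most $Ce^{-cd}\le C\sqrt\tau$.
\end{proof}

\begin{proposition}\label{prop:small}
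There is $\tau_0=\tau_0(s)>0$ such that $G(\mu)\le C\tau$ whenever $\rho\le1/2$ and $\tau\le\tau_0$.
\end{proposition}
\begin{proof}
Closed balls in $\R^s$ and their complements form a Vapnik--Chervonenkis class. By Dudley's covering bound \cite{Dudley}, there is $a=a(s)$ with the following property. For every probability measure $\mu_Y$ and every $j\ge0$, some family of at most $C2^{aj}$ sets approximates each member of the class to within $2^{-j}$ in $L^1(\mu_Y)$. Apply Lemma~\ref{lem:operator} with $b=8(2a+1)$.

Let $\cE$ be $\{|Y-Y'|\le r\}$ or its complement, and let $u=\QQ(\cE)$. We claim that
\begin{equation}\label{eq:discrepancy}
|\PP(\cE\cap\cH)-u|\le\kappa u^{3/4},\qquad\kappa=C\sqrt\tau .
\end{equation}
Let $E_y$ be the section of $\cE$ at $Y=y$. For a function $F$ on $\R^s$, let $\overline F(x)$ be its conditional mean under $\mu$ given $X=x$. Then
\[
\PP(\cE\cap\cH)-u=\int\cK\overline{\one_{E_y}}(x)\dd\mu(x,y).
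\]
Set $E_{y,j}=\emptyset$ if $\mu_Y(E_y)\le2^{-j}$. Otherwise let $E_{y,j}$ be the first approximant of $E_y$ in the $j$th family. The increments $F_{y,j}=\one_{E_{y,j}}-\one_{E_{y,j-1}}$, $j\ge1$, sum to $\one_{E_y}$ in $L^1(\mu_Y)$. We may apply $\cK$ term by term, since it maps $L^1$ to $L^\infty$.

As $y$ varies, $F_{y,j}$ ranges over at most $C2^{2aj}$ functions, each bounded by one and of $L^1$ norm at most $3\cdot2^{-j}$. By Markov's inequality, $F_{y,j}=0$ for all $y$ outside a set of measure at most $\min\{1,2^ju\}$. Use H\"older's inequality, and bound the maximum of the $b$th powers by their sum. This gives
\begin{align*}
\int|\cK\overline{F_{y,j}}(x)|\dd\mu(x,y)
&\le C\sqrt\tau\,\min\{1,2^ju\}^{1-1/b}\,2^{2aj/b}\,2^{-j(1-1/b)}\\
&\le C\sqrt\tau\,u^{3/4}2^{-j/8}.
\end{align*}
Summing over $j$ proves \eqref{eq:discrepancy}.

Since $\E_\QQ(q-1)=0$, the layer-cake formula gives
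\begin{align*}
\E[\log q;\cH]={}&\int_0^\infty\bigl[\PP(q\ge e^v,\cH)-e^v\QQ(q\ge e^v)\bigr]\dd v\\
&+\int_0^\infty\bigl[e^{-v}\QQ(q<e^{-v})-\PP(q<e^{-v},\cH)\bigr]\dd v .
\end{align*}
Estimate \eqref{eq:discrepancy} applies to these level sets. In each integrand, write $u$ for the $\QQ$-probability that appears. The first integrand for all $v$, and the second for $v\le1$, are at most
\[
\kappa u^{3/4}-vu/2\le\min\{\kappa,8\kappa^4/v^3\}.
\]
For $v>1$, the second is at most $\min\{\kappa u^{3/4}-u/2,\,e^{-v}u\}\le16\kappa^4e^{-v}$. Thus $\E[\log q;\cH]\le C\kappa^2$. The contribution of $\cH^c$ is at most $Ce^{-cd}\le C\tau$.
\end{proof}

\subsection{Embeddings for the standard kernels}

\begin{proposition}\label{prop:construction}
For the standard pair, $G^*=\sup_{\mu\in\PX}G(\mu)$ satisfies the following bounds, where $h_0>0$ is a constant.
\begin{enumerate}[label=(\alph*),nosep]
\item $G^*\ge L-\frac d2\log d-Cd$.
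\item $G^*\ge c/h^2$ if $d^{-1/2}\le h\le h_0$.
\item $G^*\ge c\min\{\tau,1\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
All three embeddings take values in a line. Here $G=-\E\log(1+|Y-Y'|^2)-\log Z_\mu$. For a randomly chosen map, Jensen's inequality shows that it is enough to bound the averages of $\E\log(1+|Y-Y'|^2)$ and of $Z_\mu$. We will use the fact that the average of $(1+y^2)^{-1}$ over an interval of length $R$ is at most $\pi/R$.

We begin with a bound on $D$. Its density under $\PP_t$ is proportional to $D^{d-1}e^{-\sigma D^2}$ times the nonincreasing factor $\Psi(\zeta)$. So $\E_tD^2\le r^2$, where $r=\min\{2,\sqrt{d/\sigma}\}$. The denominator in \eqref{eq:calibration} is at least $e^{-d}(r/2)^d$, whence $L\le d\log(2e/r)$. Thus
\begin{equation}\label{eq:gaussianD}
\E_tD\le r\le2eh .
\end{equation}

(a) Let $R_j=2^jh\sqrt d$ for $j\ge0$, and use the levels $j$ up to the first with $R_j\ge1$. At level $j$, draw an infinite sequence of independent uniform centers in $B(0,1+R_j)$. Assign each $x$ to the first center within distance $R_j$. Points $x$ and $x'$ get different centers with probability
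\[
\frac{|B(x,R_j)\triangle B(x',R_j)|}{|B(x,R_j)\cup B(x',R_j)|}\le\frac{C\sqrt d\,|x-x'|}{R_j},
\]
because the volumes of the unit balls of $\R^{d-1}$ and $\R^d$ have ratio at most $C\sqrt d$. Give every center an independent uniform label in $[0,1]$. Let $u_j(x)$ be the label of the center of $x$ at level $j$, and put
\[
Y=\sum_j4^{d(j+1)}u_j(X).
\]
If $j$ is the highest level that separates $X$ and $X'$, then $|Y-Y'|\le2\cdot4^{d(j+1)}$. By \eqref{eq:gaussianD}, the average of $\E\log(1+|Y-Y'|^2)$ is at most $\sum_jC2^{-j}d(j+1)\le Cd$.

A pair with $D>2R_j$ is always separated at level $j$, and $\QQ(D\le R)\le R^d$. The average of $Z_\mu$ is therefore at most
\[
(2R_0)^d+\sum_j(4R_j)^d\,\pi4^{-d(j+1)}\le C(2h\sqrt d)^d .
\]
This proves (a).

(b) Let $1\le a\le\sqrt d$. Draw independent standard Gaussian vectors $g_1,g_2,\dots$, and assign $t\xi$ to the first $i$ with $g_i\cdot\xi\ge a$. By Rice's formula, the mean number of crossings of level $a$ by $g_1\cdot\xi$ along a great circle is $e^{-a^2/2}/\pi$ per unit length. The event $\{g_1\cdot\xi\ge a\}$ has probability at least $ce^{-a^2/2}/a$. So a pair is separated with probability at most $Ca|\xi-\xi'|\le CaD/t$. By \eqref{eq:gaussianD}, this bound has mean at most $Cah$ under $\PP$.

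If $z\le1/2$, a common vector must satisfy $g_i\cdot(\xi+\xi')\ge2a$, where $|\xi+\xi'|^2\le3$. The ratio of the Gaussian tails at $2a/\sqrt3$ and at $a$ is at most $e^{-a^2/6}$, and it bounds the probability that such a pair stays together. Also $\QQ(z>1/2)\le e^{-d/8}$.

Send the cells to independent uniform points of $[0,e^{a^2}]$. The average of $Z_\mu$ is then at most $6e^{-a^2/8}$, so
\[
G^*\ge a^2/8-\log6-Ca^3h .
\]
Take $a=c_1/h$ with $c_1$ small, and then take $h_0$ small.

(c) Let $\Delta_t=\E_{\QQ_t}D^2-\E_tD^2$. The sum of the two relative entropies between $\PP_t$ and $\QQ_t$ is $\sigma\Delta_t$, so $\Delta_t\ge L/\sigma$. Also $\Delta_t=\int_0^\sigma\operatorname{Var}_v(D^2)\dd v$, where the variance is taken under $\QQ_t$ tilted by $e^{-vD^2}$.

Let $v\le d$ and $t\ge1/2$. The tilted law has density at most $e^{4d}$ with respect to $\QQ_t$, so $t'\ge e^{-5}$ with probability at least $1/2$. Given $t'$, the variable $z$ has density proportional to $e^{2vtt'z-U(z)}$. Its mode lies in $[0,0.8]$, and $U''\le Cd$ on $[0,0.9]$. This density is therefore at most $C\sqrt d$, and its variance is at least $c/d$.

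Since $D^2=t^2+t'^2-2tt'z$, we obtain $\operatorname{Var}_v(D^2)\ge c/d$, and hence $\Delta_t\ge c\min\{\sigma/d,1\}$. Combining this with $\Delta_t\ge L/\sigma$ gives
\[
\Delta:=\E_\QQ D^2-\E D^2\ge c\min\{\sqrt\tau,1\}.
\]
Now let $Y$ be $a\sqrt d$ times the first coordinate of $X$. Rotation invariance and the inequalities $\log(1+u)\le u$ and $(1+u)^{-1}\le1-u+u^2$ give $G\ge a^2\Delta-Ca^4$. Optimizing in $a$ proves (c).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:loss}, \ref{thm:gain} and \ref{thm:general}}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
The lower bound follows from Proposition~\ref{prop:loss} and \eqref{eq:truncated}. For the standard pair, \eqref{eq:gain} gives $m_\rho\le L-G^*$. Now use $G^*\ge0$ and Proposition~\ref{prop:construction}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
We have $A_p-m_\rho=\sup_\mu G(\mu)$ and $\rho^{-2/d}=h^{-2}=e^\tau$. The upper bound follows from Proposition~\ref{prop:small} when $\tau\le\tau_0$, and from Proposition~\ref{prop:middle} otherwise. The lower bound follows from Proposition~\ref{prop:construction}(b) when $h\le h_0$, and from part (c) otherwise.
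\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $\epsilon\in(0,1/2)$. By Vitali's covering theorem, there are finitely many disjoint closed balls $B_i$ in $\{f>0\}\cap\operatorname{int}K$, with masses $\alpha_i=\mu_X(B_i)$, such that
\[
\sum_i\alpha_i\ge1-\epsilon,\qquad|f/f_i-1|\le\epsilon\ \text{ on }B_i,\quad\text{where }f_i=\alpha_i/|B_i| .
\]
Let $\nu_i$ be uniform on $B_i$, and define $p_i'$ by \eqref{eq:calibration} for $\nu_i$ and the parameter $\rho/\alpha_i$. Take $\rho$ so small that $\Lambda=\frac d2\log d$ for all these parameters.

At an interior point with $f(x)>0$, \cite[Lemma 1]{GA} gives $\rho\,\sigma(x)^{d/\theta}\to\chi f(x)$ as $\rho\to0$. Here $\chi>0$ depends only on $d$ and the input kernel. By dominated convergence, the conditional law of $(X'-x)/h$ given $X=x$ converges in total variation to the law with density proportional to
\[
\exp\bigl(-w((\chi f(x))^{\theta/d}|u|^\theta)\bigr).
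\]
For $\nu_i$ the same holds with $f_i$ in place of $f(x)$. Dilations act continuously on $L^1$. So for small $\rho$, the total variation distance between the two conditional laws has $\nu_i$-average at most $\epsilon'$, where $\epsilon'\to0$ as $\epsilon\to0$. None of this involves the output kernel.

Now take any $k$ and any $\mu\in\PX$. Let $\mu_i$ have input marginal $\nu_i$ and the same conditional law of $Y$ given $X$ as $\mu$. Write $\PP^i$, $q_i$, $Z_i$ and $J_i$ for the associated objects. Translations and dilations of the input leave the problem unchanged, so Proposition~\ref{prop:loss} gives $J_i\ge\Lambda-Cd$.

The laws $\PP^i$ and $\PP(\,\cdot\mid X\in B_i)$ are within $\epsilon+\epsilon'$ in total variation. On the event $\{p'<p_i'/(4\alpha_i)\}$, the conditional Lebesgue density of $X'$ under $\PP$ is at most half of that under $\PP^i$. This event therefore has $\PP^i$-probability at most $2\epsilon'$. Outside it,
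\[
\log\frac{p'}q\ge\log\frac{p_i'}{q_i}-\log\frac{4\alpha_iZ_i}{Z_\mu}.
\]
Since the balls are disjoint, $\sum_i\alpha_i^2Z_i\le4Z_\mu$. Using $\log_+u\le u$, we conclude that
\[
J(\mu)\ge\sum_i\alpha_i\Bigl(J_i-\frac{4\alpha_iZ_i}{Z_\mu}-(\epsilon+3\epsilon')\Lambda\Bigr)\ge(1-2\epsilon-3\epsilon')\Lambda-Cd-16 .
\]
This bound is uniform in $k$ and $\mu$. Apply \eqref{eq:truncated}, let $\rho\to0$, and then let $\epsilon\to0$.
\end{proof}

\section{Examples of Kernels}\label{sec:examples}
Condition~\ref{cond:in} holds for $e^{-\sigma r^\theta}$ with any $\theta>0$, and for $(1+\sigma r^\theta)^{-a}$ with $a\theta>d$. This covers the four input kernels in the experiments of \cite{GA}. Our bounds are uniform as $\theta\to\infty$, where the first family approaches a sharp nearest-neighbor cutoff, and as $a\theta\downarrow d$ in the second.

Condition~\ref{cond:out} places no restriction on the rate of decay. It covers all eight output kernels in those experiments, including the Student kernel with $\alpha=1/2$ that falls outside the convergence theorem of \cite{GA}. These kernels can produce visibly different pictures. On the ball, in the range of Theorem~\ref{thm:gain}, none of them has an optimal gain exceeding a constant multiple of that of the standard pair.

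\begin{thebibliography}{99}\small
\bibitem{AINR} A.~Andoni, P.~Indyk, H.~L.~Nguyen and I.~Razenshteyn. Beyond locality-sensitive hashing. \emph{SODA}, 2014.
\bibitem{AH} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{AF} A.~Auffinger and D.~Fletcher. Equilibrium distributions for t-distributed stochastic neighbour embedding. arXiv:2304.03727.
\bibitem{Beckner} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc. Natl. Acad. Sci. USA} 89 (1992), 4816--4819.
\bibitem{CHMP} J.~Calder, Z.~Huang, R.~Murray and A.~Pickarski. On the continuum limit of t-SNE for data visualization. arXiv:2604.12041.
\bibitem{CCGGP} M.~Charikar, C.~Chekuri, A.~Goel, S.~Guha and S.~Plotkin. Approximating a finite metric by a small number of tree metrics. \emph{FOCS}, 1998.
\bibitem{Dudley} R.~M.~Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6 (1978), 899--929.
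\bibitem{GA} Y.~Gu and A.~Auffinger. Equilibrium distribution for t-distributed stochastic neighbor embedding with generalized kernels. arXiv:2505.24311.
\bibitem{KMS} D.~Karger, R.~Motwani and M.~Sudan. Approximate graph coloring by semidefinite programming. \emph{J. ACM} 45 (1998), 246--265.
\bibitem{KORW} G.~Kindler, R.~O'Donnell, A.~Rao and A.~Wigderson. Spherical cubes and rounding in high dimensions. \emph{FOCS}, 2008.
\bibitem{KR} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
\bibitem{Kobak} D.~Kobak, G.~Linderman, S.~Steinerberger, Y.~Kluger and P.~Berens. Heavy-tailed kernels reveal a finer cluster structure in t-SNE visualisations. arXiv:1902.05804.
\bibitem{LM} R.~Li and E.~Mossel. Some theoretical limitations of t-SNE. arXiv:2604.13295.
\bibitem{Lui} K.~Y.~C.~Lui, G.~W.~Ding, R.~Huang and R.~J.~McCann. Dimensionality reduction has quantifiable imperfections: two geometric bounds. arXiv:1811.00115.
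\bibitem{vdMH} L.~van der Maaten and G.~Hinton. Visualizing data using t-SNE. \emph{J. Mach. Learn. Res.} 9 (2008), 2579--2605.
\bibitem{MNP} R.~Motwani, A.~Naor and R.~Panigrahy. Lower bounds on locality sensitive hashing. \emph{SIAM J. Discrete Math.} 21 (2007), 930--935.
\bibitem{OWZ} R.~O'Donnell, Y.~Wu and Y.~Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). \emph{ACM Trans. Comput. Theory} 6 (2014).
\bibitem{SS} U.~Shaham and S.~Steinerberger. Stochastic neighbor embedding separates well-separated clusters. arXiv:1702.02670.
\bibitem{SBV} S.~Snoeck, N.~Bergam and N.~Verma. Compressibility barriers to neighborhood-preserving data visualization. arXiv:2508.07119.
\end{thebibliography}

\appendix
\section{A Counterexample Without Condition 1(2)}\label{app}
A kernel with two widely separated scales can meet the perplexity constraint by putting a small weight on extremely close neighbors. Such neighbors are easy to keep together. Without Condition~\ref{cond:in}(2), equation \eqref{eq:calibration} may have several solutions, and the example selects one of them.

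\begin{example}
Fix $d\ge3$ and $\rho\in(0,1)$, and let $\mu_X$ be uniform on the unit ball. Take $\theta=2$ and
\[
e^{-w(u)}=(1-\epsilon)e^{-u}+\epsilon e^{-\epsilon u}.
\]
This kernel satisfies Condition~\ref{cond:in} except for (2). There are solutions $\sigma(x)$ of \eqref{eq:calibration}, and output kernels satisfying Condition~\ref{cond:out}, for which $m_\rho\to0$ as $\epsilon\to0$.
\end{example}
\begin{proof}
Implied constants here may depend on $d$ and $\rho$, and the estimates for $p'$ are uniform in $x$. Put $\ell=\log(1/\epsilon)$, and consider the range $\ell^{1/2}\le\epsilon\sigma^{d/2}\le\ell^2$. We can write $p'(x,\cdot)=(1-a)f_0+af_1$, where $f_0$ and $f_1$ are probability densities with respect to $\mu_X$ and
\[
f_0\to1\ \text{uniformly},\qquad f_1\propto e^{-\sigma|x-\cdot|^2},\qquad a\asymp(\epsilon\sigma^{d/2})^{-1}\to0 .
\]
We have $\int f_1\log f_1\dd\mu_X=\frac d2\log\sigma+O(1)$. The relative entropy of a mixture differs from the mixture of the relative entropies by at most the entropy of the weights. Hence
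\[
\int p'\log p'\dd\mu_X=(1+o(1))a\ell+o(1).
\]
This tends to infinity at one end of the range and to zero at the other. Let $\sigma(x)$ be the least solution of \eqref{eq:calibration} in the range. Then $a\ell\to L$.

Cut the ball by a cubical grid of side $\epsilon^{1/d}$, and send the cells to distinct integer points on a line. Choose $k$ with $k(0)=1$ and $k=\epsilon\ell$ at all nonzero distances between these points. Two independent inputs share a cell with probability $O(\epsilon)$, so $Z_\mu=(1+o(1))\epsilon\ell$. Since $\sigma^{-1/2}=o(\epsilon^{1/d})$, a pair drawn from $\PP$ shares a cell with probability at least $(1-o(1))L/\ell$. Thus $G\ge L-o(1)$, and \eqref{eq:gain} gives $m_\rho\le L-G\le o(1)$.
\end{proof}

\end{document}
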